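# The Dimension of a Set of Representations in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When a contextual bandit has several realizable linear representations, known finite-time regret bounds scale at best with the smallest of their dimensions. We ask what the dimension of the *set* is. We show that it is the size $\nu$ of the largest collection of context-action pairs whose features are linearly independent in every representation. This matroid intersection number can be constant even when every individual dimension exceeds the horizon $n$. For every set of representations with $2\le\nu\le n$, the minimax regret with two actions and i.i.d. contexts is $\sqrt{\nu n}$ up to absolute constants. For adaptive contexts and any number of actions, we give a polynomial-time algorithm with regret $\widetilde O(\nu\sqrt n)$, and $\widetilde O(\nu^2/\Delta)$ under a gap $\Delta$. The algorithm does not need to know $\nu$, which is NP-hard to compute. Its analysis rests on a new elliptical potential lemma for the intersection of any number of linear models. In contrast, the LEADER algorithm can suffer linear regret when $\nu=2$.

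## 1 Introduction

In a linear contextual bandit, a learner repeatedly observes a context, chooses an action, and receives a reward whose mean is linear in a known feature vector. The dimension $d$ of the features is the basic measure of difficulty. LinUCB has regret $\widetilde O(d\sqrt n)$, or $\widetilde O(d^2/\Delta)$ when positive gaps are at least $\Delta$ (Abbasi-Yadkori et al., 2011).

Papini et al. (2021) considered a learner that has $M$ representations, all of them realizable. Their algorithm, LEADER, scores each action by the smallest of its $M$ upper confidence bounds. They discovered that representations can be *mixed*: if each one is good on some region of the context-action space, the regret can be constant even though no representation is good everywhere. Yet their bound for mixing still contains the dimension $d_i$ of a single representation. This suggests a question. *Can mixing also reduce the dimension, and if so, to what?*

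We answer it with the *mutual rank* $\nu$, the largest number of context-action pairs that are linearly independent in all representations at once. Our contributions are as follows.

**1)** For i.i.d. contexts and $K$ actions, the minimax regret of every set of representations with $\nu\ge2$ lies between $\frac19\min\{n,\sqrt{\nu n}\}$ and $46\sqrt{K\nu n}$. These bounds involve no logarithms and do not depend on $M$, the $d_i$, or any norm. The upper bound extends, with a logarithmic loss, to approximately realizable representations.

**2)** For adaptive contexts, we introduce an optimistic algorithm that has the guarantees of LinUCB with $\nu$ in place of $d$, up to logarithms. The main technical step is a potential lemma in which $\nu$ replaces the dimension.

**3)** We show that two simpler answers fail. Assigning a region to each representation can overestimate the dimension by a factor of order $M$. The dimension of the intersection of the models can be at most 3 on a problem where every algorithm has linear regret.

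**Related work.** Tirinzoni et al. (2022) extend representation selection to general base algorithms and to sets with misspecified members. Their bounds also depend on the dimensions of individual representations. Tirinzoni et al. (2023) study the asymptotic instance-dependent complexity for finitely many contexts, including the case where all representations are realizable. They show that a set is at least as hard as its worst realizable member if the learner must allow for arbitrarily misspecified members. Like Papini et al. (2021), we assume that all members are known to be valid. Our results are finite-time and allow contexts that never repeat.

The closest idea comes from supervised learning. Hu and Peale (2023) introduced the mutual VC and fat-shattering dimensions of several classes, defined by sets that all the classes shatter. They observed that these can be finite when each class has infinite dimension. The mutual rank is the linear counterpart of their notion. Their online characterization uses a different, sequential quantity, the mutual Littlestone dimension. We show that for linear models the static quantity $\nu$ controls even the adaptive bandit problem, and does so through an efficient algorithm.

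Requiring predictors to agree on unlabeled points is the classical principle of multi-view learning (Blum and Mitchell, 1998; Kakade and Foster, 2007). We also use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022).

## 2 Preliminaries

Let $\mathcal Z$ be a set of *items*, which stand for context-action pairs. The learner is given representations $\phi_i:\mathcal Z\to\mathbb R^{d_i}$ for $i\in[M]$. A context is a tuple $x=(x(1),\dots,x(K))$ of items.

In round $t$ the learner observes $x_t$, chooses $a_t\in[K]$, and thereby plays the item $z_t=x_t(a_t)$. It receives $y_t=\mu(z_t)+\eta_t\in[-1,1]$, where $\mu:\mathcal Z\to[-1,1]$ and $\eta_t$ is conditionally centered. By Hoeffding's lemma, $\eta_t$ is conditionally $1$-subgaussian. The regret is $R_n=\sum_{t\le n}r_t$, with $r_t=\max_a\mu(x_t(a))-\mu(z_t)$.

**Assumption 1 (Realizability).** There are vectors $\theta_i^\star$ such that, almost surely, $\mu(x_t(a))=\langle\phi_i(x_t(a)),\theta_i^\star\rangle$ for all $t$, $a$ and $i$.

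In the *stochastic* setting, the contexts are i.i.d. from an unknown distribution $\rho$, and the law of a reward depends only on the item played. In the *adaptive* setting, $x_t$ may depend arbitrarily on the past.

Assumption 1 concerns only the contexts that occur, which is all that LinUCB and LEADER need. A learner that knew these contexts in advance, and could enumerate them, could intersect the $M$ models before the first round. Our learner has to work with the contexts as they arrive.

We recall LEADER. Suppose $\|\theta_i^\star\|\le S_i$. Let $V_{ti}=\lambda I+\sum_{s<t}\phi_i(z_s)\phi_i(z_s)^{\mathsf T}$ with $\lambda\ge1$, and let $\theta_{ti}$ be the corresponding ridge estimate. LEADER plays an available item maximizing

$$\min_i\Big\{\langle\phi_i(z),\theta_{ti}\rangle+\beta_{ti}\|\phi_i(z)\|_{V_{ti}^{-1}}\Big\},\qquad \beta_{ti}=\sqrt{\ln\det(V_{ti}/\lambda)+2\ln(M/\delta)}+\sqrt\lambda S_i .$$

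## 3 Notions of Dimension

**Definition 1 (Mutual rank).** A set $B$ of items is *jointly independent* if the family $(\phi_i(z))_{z\in B}$ is linearly independent for every $i\in[M]$. The *mutual rank* $\nu(Z)$ of $Z\subseteq\mathcal Z$ is the largest size of a jointly independent subset of $Z$.

Thus $\nu(Z)$ is the size of a largest common independent set of $M$ linear matroids. We write $\nu=\nu(\mathcal Z)$ and assume $\nu\ge1$. We now compare it with two other candidates. Proofs are in App. A.

**Specialization.** Papini et al. (2021) explain mixing by letting each representation serve one region. The corresponding dimension is

$$\kappa(Z)=\min_{Z=Z_1\cup\dots\cup Z_M}\ \sum_{i}\dim\operatorname{span}\phi_i(Z_i).$$

**Proposition 1.** For finite $Z$, we have $\nu(Z)\le\kappa(Z)\le\min\{M\nu(Z),\min_id_i\}$. If $M=2$, then $\nu(Z)=\kappa(Z)$. For every $M=2^k-1$ there are representations with $\nu=1$ and $\kappa(\mathcal Z)\ge(M+1)/2$.

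The case $M=2$ is the matroid intersection theorem of Edmonds (1970). So specialization accounts for the whole reduction in dimension when there are two representations, but not in general.

**Intersection.** For a list of items $z_1,\dots,z_m$, let $\Phi_i$ be the matrix with rows $\phi_i(z_1),\dots,\phi_i(z_m)$. The reward vectors compatible with all representations form the space

$$F(z_1,\dots,z_m)=\bigcap_{i}\operatorname{Im}\Phi_i\subseteq\mathbb R^m .$$

**Lemma 1.** $\dim F(z_1,\dots,z_m)\le\nu(\{z_1,\dots,z_m\})$.

One might hope to run LinUCB in this space and pay only for its dimension. But the space changes as contexts arrive, and this makes such a guarantee impossible.

**Proposition 2.** For each $n$ there is a finite collection of problems with $M=K=2$, deterministic context sequences, $\|\phi_i\|\le\sqrt{10}$ and $\|\theta_i^\star\|\le\sqrt{n+1}$, with the following properties. At every time, the space $F$ of the items seen so far has dimension at most $3$. Every algorithm has $\mathbb ER_n\ge n/15$ on one of the problems.

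## 4 Minimax Regret with Stochastic Contexts

### 4.1 A Characterization for Every Set of Representations

Fix the representations. Let $R_n^\star$ be the minimax expected regret over all stochastic problems that satisfy Assumption 1, with $\rho$ ranging over distributions on $\mathcal Z^K$.

**Theorem 1.** For every set of representations with $\nu\ge2$, every $K\ge2$ and every $n$,

$$\tfrac19\min\{n,\sqrt{\nu n}\}\ \le\ R_n^\star\ \le\ \min\{2n,\ 46\sqrt{K\nu n}\}.$$

For fixed $K$, the mutual rank therefore determines the minimax regret up to a constant factor.

**Proof sketch (full proof in App. B).** To predict the reward of $z$ from $m$ samples, we project onto $F(z_1,\dots,z_m,z)$. This space treats all $m+1$ items symmetrically, so Lemma 1 and exchangeability give risk at most $\nu/(m+1)$. Inverse gap weighting over doubling epochs turns this into a regret bound. For the lower bound, rewards can be assigned freely on a jointly independent set.

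**Comparison with existing bounds.** The improvement from $\min_id_i$ to $\nu$ cannot be obtained by analyzing LEADER more carefully. Its radius $\beta_{ti}$ grows with the data from all regions, including those where $\phi_i$ is useless. The following example, proved in App. A, adapts the two-region construction of Hu and Peale (2023).

**Proposition 3.** For each $n\ge250$ there is a stochastic problem with $M=K=\nu=2$, gap $1/2$, $\|\phi_i\|\le n/6$ and $\|\theta_i^\star\|\le4$ on which the following holds. For every $\lambda\ge1$, every $\delta\in(0,1)$ and all valid $S_i$, with probability at least $2/3$, LEADER plays the suboptimal action in all $n$ rounds.

On this problem, the algorithm of Sec. 5 has regret $O(\ln^2(n/\delta))$.

### 4.2 Removing Exact Realizability

Call the representations *$\varepsilon$-realizable* if the equalities in Assumption 1 hold up to an error of at most $\varepsilon$. The exact intersection may then be useless, but the mutual rank still controls the regret.

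**Theorem 2.** There is an absolute constant $C$ such that, in the stochastic setting with $\varepsilon$-realizable representations, some algorithm achieves

$$\mathbb ER_n\le C\big(\sqrt{K\nu n\ln(2n)}+\varepsilon n\sqrt K\big).$$

The algorithms for Theorems 1 and 2 take $\nu$, or an upper bound on it, as input. The first runs in polynomial time. The second also needs $\varepsilon$, and it uses a covering argument, so we make no efficiency claim for it.

## 5 Adaptive Contexts

### 5.1 The ACCORD Algorithm

We now assume known bounds $\|\phi_i(z)\|\le L_i$ and $\|\theta_i^\star\|\le S_i$. Multiply $\phi_i$ by $\sqrt MS_i$ and divide $\theta_i^\star$ by the same number. This changes neither $\nu$ nor $\kappa$. The stacked parameter $\theta^\star=(\theta_1^\star,\dots,\theta_M^\star)$ then has norm at most $1$, and all features have norm at most $L=\sqrt M\max_iL_iS_i$.

A stacked vector $\theta=(\theta_1,\dots,\theta_M)$ *agrees* on an item $z$ if $\langle\phi_i(z),\theta_i\rangle$ does not depend on $i$. The common value is then $\langle\psi(z),\theta\rangle$, where $\psi(z)=(\phi_1(z),0,\dots,0)$. We write $\psi_t=\psi(z_t)$.

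> **Algorithm 1 (ACCORD).** Set $\Gamma_0=0$. In round $t$:
>
> 1. Observe $x_t$. Let $E_t$ be the subspace of vectors that agree on all items of $x_1,\dots,x_t$. Let the columns of $U_t$ be an orthonormal basis of $E_t$.
> 2. Set $V_t=I+\sum_{s<t}\psi_s\psi_s^{\mathsf T}$, $\ \Sigma_t=U_t(U_t^{\mathsf T}V_tU_t)^{-1}U_t^{\mathsf T}$ and $\hat\theta_t=\Sigma_t\sum_{s<t}\psi_sy_s$.
> 3. Set $\beta_t=1+\sqrt{\Gamma_{t-1}+2\ln(1/\delta)}$. Play an item of $x_t$ maximizing $\langle\psi(z),\hat\theta_t\rangle+\beta_t\|\psi(z)\|_{\Sigma_t}$.
> 4. Set $v_t=\|\psi_t\|_{\Sigma_t}^2$ and $\Gamma_t=\Gamma_{t-1}+\ln(1+v_t)$.

Each round takes time polynomial in $K$ and $\sum_id_i$. The algorithm never computes $\nu$. Doing so is NP-hard already for three one-hot representations, where it is the three-dimensional matching problem.

**Regret bound.** Let $Z=\{z_1,\dots,z_n\}$ be the set of items played, and define

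$$G_n=\min\Big\{\nu(Z)\,\big(1+2\lceil\log_2n\rceil\big)\ln(1+n^3L^2),\ \ \kappa(Z)\ln(1+nL^2)\Big\}.\tag{1}$$

**Theorem 3.** Under Assumption 1, with adaptive contexts, the following holds with probability at least $1-\delta$ for all $n$. With $\bar\beta=1+\sqrt{G_n+2\ln(1/\delta)}$, ACCORD satisfies

$$R_n\le\bar\beta\sqrt{8nG_n}.$$

If all positive gaps are at least $\Delta$, it also satisfies $R_n\le8\bar\beta^2G_n/\Delta$.

These bounds are $\widetilde O(\nu\sqrt n)$ and $\widetilde O(\nu^2/\Delta)$. They do not depend on $K$ or on the $d_i$, and $M$ and the norms enter only through logarithms. For unrestricted $K$, the order $\nu\sqrt n$ cannot be improved even when $M=1$ (Dani et al., 2008).

With few actions, the same estimator recovers the rate of Theorem 1 up to logarithms.

**Corollary 1.** Let $G$ be a known deterministic upper bound on (1). With adaptive contexts, inverse gap weighting applied to the clipped predictions of $\hat\theta_t$ achieves $\mathbb ER_n\le\sqrt{2Kn(1+4G)}$.

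Both results are proved in App. D.

### 5.2 A Potential Lemma for Several Representations

Both results rely on the following deterministic fact.

**Lemma 2.** Let $z_1,\dots,z_n$ be any items with $\|\phi_i(z_t)\|\le L$. For each $t$, let $\theta^{(t)}$ agree on $z_1,\dots,z_t$ and satisfy

$$\|\theta^{(t)}\|^2+\sum_{s<t}\langle\psi_s,\theta^{(t)}\rangle^2\le1 .$$

Then $\sum_{t\le n}\ln\big(1+\langle\psi_t,\theta^{(t)}\rangle^2\big)\le G_n$.

The bound in terms of $\kappa$ follows from the usual determinant argument, but by Proposition 1 it can lose a factor of order $M$. The bound in terms of $\nu$ needs a different argument. By Proposition 2, it cannot follow from Lemma 1 alone.

**Proof sketch (full proof in App. C).** For a time interval $I$, we count the directions of the intersection space in which the observations in $I$ multiply the available information by more than $1+n^3L^2$. If there are $k(I)$ such directions, then $I$ contains $k(I)$ items that are independent of the entire past in *every* representation. Hence the counts of disjoint intervals add up to at most $\nu$. In the remaining directions, log-determinants telescope when $I$ is split in two. Splitting recursively costs $O(\nu\ln(1+n^3L^2))$ at each of the $\lceil\log_2n\rceil$ levels.

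## 6 Conclusion

The mutual rank plays the role of the dimension for a set of realizable representations. It characterizes the stochastic minimax regret of every such set for a fixed number of actions, and it is attained efficiently, up to logarithms, against adaptive contexts.

Two questions remain. ACCORD relies on exact realizability, and we do not know whether Theorem 2 has an efficient or adaptive counterpart with no polynomial dependence on $M$. We also do not know whether the extra factor $\log_2n$ in (1) is necessary when $M$ is large. For bounded $M$, Proposition 1 removes it.

# Appendix

## A Comparisons and Examples

In the examples, rewards take values $\pm1$, and $o$ is an item with zero features and mean reward $0$.

### A.1 Proof of Proposition 1

A jointly independent set has at most $\dim\operatorname{span}\phi_i(Z_i)$ elements in $Z_i$, so $\nu(Z)\le\kappa(Z)$. Using a single region gives $\kappa(Z)\le\min_id_i$.

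Let $B\subseteq Z$ be a maximal jointly independent set. By maximality, the regions $Z_i=\{z\in Z:\phi_i(z)\in\operatorname{span}\phi_i(B)\}$ cover $Z$. Hence $\kappa(Z)\le M\nu(Z)$.

Edmonds' theorem states that, for two matroids on a finite set $Z$ with rank functions $\mathrm{rk}_1$ and $\mathrm{rk}_2$, the largest common independent set has size $\min_{A\subseteq Z}\{\mathrm{rk}_1(A)+\mathrm{rk}_2(Z\setminus A)\}$. This is the claim for $M=2$.

Finally, let $\mathcal Z=\{0,1\}^k$. For each nonzero $u\in\{0,1\}^k$, let $\phi_u(z)$ be the basis vector indexed by the unordered pair $\{z,z\oplus u\}$. Distinct items $z,z'$ have equal features in representation $z\oplus z'$, so $\nu=1$. Every region satisfies $\dim\operatorname{span}\phi_u(Z_u)\ge|Z_u|/2$, so $\kappa(\mathcal Z)\ge2^{k-1}$. ∎

### A.2 Proof of Lemma 1

Choose a set $B$ of $\dim F$ coordinates such that $F$ projects onto $\mathbb R^B$. Each $\operatorname{Im}\Phi_i$ contains $F$, so it also projects onto $\mathbb R^B$. The rows of $\Phi_i$ indexed by $B$ are therefore independent for every $i$. ∎

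### A.3 Proof of Proposition 2

The problems are indexed by $\omega\in\{\pm1\}^n$. Set $m_{n+1}=0$ and $m_t=(\omega_t+m_{t+1})/3$. Then $|m_t|\le1/2$ and $\omega_tm_t\ge1/6$.

The context in round $t$ is $(b_t,o)$, with $\mu(b_t)=m_t$. The item $b_t$ is determined by $t$ and, for $t\ge2$, by $\omega_{t-1}$. In the basis $e_0,\dots,e_n$, its features are

$$\phi_i(b_t)=\begin{cases}3e_{t-1}-\omega_{t-1}e_0&\text{if }t\ge2\text{ and }t\equiv i\pmod 2,\\ e_t&\text{otherwise.}\end{cases}$$

Since $m_t=3m_{t-1}-\omega_{t-1}$, both representations are realizable with $\theta_i^\star=(1,m_1,\dots,m_n)$.

Suppose $(\theta_1,\theta_2)$ agrees on $b_1,\dots,b_t$, with common values $f_1,\dots,f_t$. For $2\le s\le t$ and $i\equiv s \pmod 2$, we have $f_s=3f_{s-1}-\omega_{s-1}\langle e_0,\theta_i\rangle$. So $f$ is a linear function of the three numbers $f_1$, $\langle e_0,\theta_1\rangle$ and $\langle e_0,\theta_2\rangle$. This gives $\dim F\le3$.

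Now draw $\omega$ uniformly and condition on all signs except $\omega_t$. Flipping $\omega_t$ changes the optimal action in round $t$ and leaves $x_1,\dots,x_t$ unchanged. For $s<t$, it changes $m_s$ by $2\cdot3^{-(t-s+1)}$.

The KL divergence between $\pm1$ variables with means $m,m'\in[-\frac12,\frac12]$ is at most their $\chi^2$ divergence, which is at most $\frac43(m-m')^2$. The divergence between the two laws of the history before the choice of $a_t$ is thus at most

$$\tfrac{16}3\sum_{j\ge2}9^{-j}=\tfrac2{27}.$$

By Pinsker's inequality, their total variation distance is less than $1/5$. The learner therefore errs in round $t$ with probability at least $2/5$. Each error costs at least $1/6$, so the regret averaged over $\omega$ is at least $n/15$. ∎

### A.4 Proof of Proposition 3

Take items $b_{i,u}$ for $i\in\{1,2\}$ and $u\in[n^2]$, all with mean reward $-1/2$. Set

$$\phi_i(b_{i,u})=e_0,\qquad\phi_i(b_{3-i,u})=\tfrac n6e_u .$$

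Contexts are uniform over the pairs $(b_{i,u},o)$, and we call $i$ the *side* of the context. A jointly independent set has at most one item on each side, and $\nu=2$. The parameters are $\theta_i^\star=(-\frac12,-\frac3n,\dots,-\frac3n)$, so $\|\theta_i^\star\|^2=37/4$ and $S_i\ge3$.

Let $N_i(t)$ count the contexts of side $i$ before round $t$. The process $(3/2)^{N_i(t)}(1/2)^{N_{3-i}(t)}$ is a nonnegative martingale starting at $1$. It exceeds $25$ whenever $N_i(t)>2N_{3-i}(t)+8$, so by Ville's inequality this ever happens with probability at most $1/25$. Some context repeats with probability at most $\binom n2/(2n^2)\le1/4$. Hence, with probability at least $2/3$, no context repeats and

$$N_i(t)\le2N_{3-i}(t)+8\qquad\text{for both }i\text{ and all }t\le n.$$

Work on this event, and suppose LEADER has not played $o$ before round $t$. Then

$$\beta_{ti}^2\ge N_{3-i}(t)\ln\Big(1+\frac{n^2}{36\lambda}\Big)+9\lambda\ge\lambda+N_i(t).$$

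The last step is immediate if $\lambda\ge n$. If $\lambda<n$, the logarithm is at least $2$, and we use $8\lambda\ge8$.

Let the current context have side $i$. In representation $i$, the prediction for $b_{i,u}$ exceeds $-1$, and its bonus is $\beta_{ti}/\sqrt{\lambda+N_i(t)}\ge1$. In the other representation, the prediction is $0$ and the bonus is positive. So $b_{i,u}$ has a positive index, while $o$ has index $0$. By induction, LEADER never plays $o$. ∎

## B Stochastic Contexts

### B.1 Regression

**Lemma 3.** Let $(z_j,y_j)_{j\le m}$ be i.i.d. item-reward pairs, and let $z$ be an independent item with the same law. If the representations are realizable on these items, there is an estimator $\hat g$ with

$$\mathbb E(\hat g(z)-\mu(z))^2\le\nu/(m+1).$$

If they are $\varepsilon$-realizable, there is an estimator with risk at most $C_0(\varepsilon^2+\nu\ln(2m)/m)$, where $C_0\ge1$ is absolute. Neither estimator uses the law of the items.

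*Proof.* **Realizable case.** We use a leave-one-out argument in the spirit of Forster and Warmuth (2002). Let $\Pi$ be the orthogonal projector onto $F(z_1,\dots,z_m,z)$. Put $h=\Pi_{m+1,m+1}$ and

$$\hat g(z)=\sum_{j\le m}\Pi_{m+1,j}\,y_j.$$

The vector of mean rewards is fixed by $\Pi$, so

$$\hat g(z)-\mu(z)=-h\mu(z)+\sum_{j\le m}\Pi_{m+1,j}\,\eta_j .$$

Given the items, its second moment is at most $h^2+\sum_{j\le m}\Pi_{m+1,j}^2=h$. By exchangeability and Lemma 1, $\mathbb Eh=\mathbb E[\operatorname{tr}\Pi]/(m+1)\le\nu/(m+1)$.

**Misspecified case.** Let $N=m+1$. For a list of $N$ items, let $\mathcal K$ be the set of $f\in[-1,1]^N$ that lie within sup-distance $\varepsilon$ of every $\operatorname{Im}\Phi_i$.

A coordinate set $B$ is *$\alpha$-shattered* if there are levels $(l_b)_{b\in B}$ such that, for each $B'\subseteq B$, some $f\in\mathcal K$ has $f_b\le l_b$ on $B'$ and $f_b\ge l_b+\alpha$ on $B\setminus B'$. Theorem 1 of Mendelson and Vershynin (2003) gives absolute constants $c_1,C_1>0$ with the following property. If $0<r<1$ and all $c_1r$-shattered sets have size at most $k$, then $\mathcal K$ has an $r$-net of size at most $(2/r)^{C_1k}$ in the norm $\|\cdot\|/\sqrt N$.

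For $\alpha>2\varepsilon$, every $\alpha$-shattered set is jointly independent. Indeed, suppose $\sum_{b\in B}w_b\phi_i(z_b)=0$ with $w\ne0$. Then $|\sum_bw_bf_b|\le\varepsilon\|w\|_1$ for all $f\in\mathcal K$. But shattering gives $f,f'\in\mathcal K$ with $\sum_bw_b(f_b-f'_b)\ge\alpha\|w\|_1$, a contradiction.

Take $r=3\varepsilon/c_1+N^{-1/2}$. We obtain an $r$-net $\mathcal N\subseteq[-1,1]^N$, depending only on the list, with $\ln|\mathcal N|\le C_1\nu\ln(2\sqrt N)$. If $r\ge1$, take $\mathcal N=\{0\}$. Rounding to a fixed finite grid makes the choice measurable and at most doubles the radius.

Predict the rewards along the list by exponential weights over $\mathcal N$. The square loss on $[-1,1]$ is $\frac18$-exp-concave, so the total loss exceeds that of any element of $\mathcal N$ by at most $8\ln|\mathcal N|$ (Cesa-Bianchi and Lugosi, 2006, Sec. 3.3). Taking expectations given the items, the predictions $g_J$ satisfy

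$$\frac1N\sum_{J\le N}\mathbb E(g_J-\mu(z_J))^2\le4r^2+\frac{8\ln|\mathcal N|}N .$$

To define $\hat g(z)$, insert $z$ at position $J$ of the sample, compute $g_J$, and average over $J\in[N]$. This uses no reward for $z$, and each resulting list is i.i.d. Jensen's inequality gives the claim. ∎

### B.2 From Regression to Regret

We use the epoch scheme of Simchi-Levi and Xu (2022). We include an analysis in expectation, which avoids logarithmic factors.

**Lemma 4.** Suppose an estimator has risk at most $\varrho_j$ on $2^j$ samples, for the item distribution induced by any fixed policy. Assume $\varrho_0\ge1$ and $\varrho_{j+1}\ge\varrho_j/2$. Then there is an algorithm with $\mathbb Er_t\le16\sqrt{K\varrho_j}$ whenever $2^j\le t<2^{j+1}$.

*Proof.* Call these rounds epoch $j$. Put $s_j=\sqrt{K\varrho_j}$ and $\gamma_j=\frac14\sqrt{K/\varrho_j}$. Let $\hat g_0=0$, and fit $\hat g_{j+1}$ to the data of epoch $j$.

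Fix a context $x$. Let $\Delta(a)$ be the true gap of action $a$, and let $\hat\Delta_j(a)$ be its gap under $\hat g_j$. In epoch $j$, select one greedy action. Play every other action with probability $p_j(a)=1/(K+\gamma_j\hat\Delta_j(a))$, and play the greedy action with the remaining probability. Then

$$1/p_j(a)\le K+\gamma_j\hat\Delta_j(a)\ \text{ for all }a,\qquad\sum_ap_j(a)\hat\Delta_j(a)\le K/\gamma_j=4s_j .$$

Let $u_j=u_j(x)$ be the least $u\ge0$ such that $\Delta\le2\hat\Delta_j+u$ and $\hat\Delta_j\le2\Delta+u$ for all actions. Put $e(a)=|\hat g_{j+1}(x(a))-\mu(x(a))|$ and $q=\sum_ap_j(a)e(a)^2$. By the AM-GM inequality,

$$e(a)\le\frac1{8\gamma_jp_j(a)}+2\gamma_jq\le\frac{\Delta(a)}4+b,\qquad b:=\frac{u_j}8+\frac K{8\gamma_j}+2\gamma_jq .$$

Let $a^\star$ be optimal and let $\hat a$ be greedy for $\hat g_{j+1}$. Then

$$\Delta(a)\le\hat\Delta_{j+1}(a)+e(a)+e(a^\star)\le\hat\Delta_{j+1}(a)+\tfrac14\Delta(a)+2b,$$

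$$\hat\Delta_{j+1}(a)\le\Delta(a)-\Delta(\hat a)+e(a)+e(\hat a)\le\tfrac54\Delta(a)+2b .$$

Hence $u_{j+1}\le8b/3$.

Now average over $x\sim\rho$ and the data. Given the earlier epochs, the samples of epoch $j$ are i.i.d., so $\mathbb Eq\le\varrho_j$. Therefore

$$\mathbb Eu_{j+1}\le\tfrac13\mathbb Eu_j+\tfrac83s_j .$$

Since $u_0\le2\le8s_0$ and $\frac{16}3s_j\le\frac{16\sqrt2}3s_{j+1}\le8s_{j+1}$, induction gives $\mathbb Eu_j\le8s_j$. Finally, $\mathbb Er_t\le2\cdot4s_j+\mathbb Eu_j\le16s_j$. ∎

### B.3 Proofs of Theorems 1 and 2

**Upper bounds.** The bound $2n$ is trivial. Apply Lemma 4 with $\varrho_j=\nu/2^j$. Since $2^j>t/2$ in epoch $j$,

$$\mathbb ER_n\le16\sum_{t\le n}\sqrt{2K\nu/t}\le46\sqrt{K\nu n}.$$

Theorem 2 follows in the same way with $\varrho_j=C_0(\varepsilon^2+\nu\ln(2n)/2^j)$.

**Lower bound.** Let $p=\min\{\lfloor\nu/2\rfloor,n\}$ and $\alpha=\sqrt{p/(6n)}$. Choose jointly independent items $b_1,b'_1,\dots,b_p,b'_p$. Let $\rho$ be uniform over the $p$ contexts $(b_j,b'_j,\dots,b'_j)$. For $\omega\in\{\pm1\}^p$, use $\pm1$ rewards with $\mu(b_j)=-\mu(b'_j)=\omega_j\alpha$. Joint independence gives Assumption 1.

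Flipping $\omega_j$ changes the law of the history by a KL divergence of at most

$$\frac np\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{3n\alpha^2}p=\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. The current context is independent of the history. So, for uniform $\omega$, the learner errs in each round with probability at least $1/4$.

Each error costs $2\alpha$, so the average regret is at least $\alpha n/2=\sqrt{pn/24}$. Since $p\ge\min\{\nu,n\}/3$, the claim follows. ∎

## C Proof of Lemma 2

In this section, write $v_t=\langle\psi_t,\theta^{(t)}\rangle^2$ and $\nu=\nu(Z)$. Note that $v_t\le L^2$.

### C.1 The Bound in Terms of $\kappa$

Take a cover attaining $\kappa(Z)$, and assign each time $t$ to one index $i$ with $z_t\in Z_i$. For such a time, let $C_t=I+\sum_s\phi_i(z_s)\phi_i(z_s)^{\mathsf T}$, where the sum is over the earlier times assigned to $i$.

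Agreement gives $\|\theta_i^{(t)}\|_{C_t}\le1$, so $v_t\le\|\phi_i(z_t)\|_{C_t^{-1}}^2$. Over the times assigned to $i$, the terms $\ln(1+\|\phi_i(z_t)\|_{C_t^{-1}}^2)$ telescope to a log-determinant. This is at most $\dim\operatorname{span}\phi_i(Z_i)\cdot\ln(1+nL^2)$. Summing over $i$ proves the bound.

### C.2 A Truncated Log-Determinant

Put $\ell=\ln(1+n^3L^2)$. Let $P,Q$ be positive semidefinite quadratic forms on a finite-dimensional space, with $P+Q$ positive definite. Choose a basis that diagonalizes both. Let $g_1\ge g_2\ge\dots$ be the values of $\ln((P+Q)/P)\in[0,\infty]$ on the basis vectors. Define

$$\Psi(P,Q)=\sum_j\min\{g_j,\ell\},\qquad k(P,Q)=\#\{j:g_j>\ell\}.$$

If $H$ is a subspace of codimension $c$ on which $P$ is positive definite, then

$$\Psi(P,Q)\le c\ell+\ln\frac{\det_H(P+Q)}{\det_HP}.\tag{2}$$

Here both determinants use the same basis of $H$, and an empty determinant equals $1$.

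To see (2), note that the numbers $e^{-g_j}$ are the eigenvalues of $P$ in the inner product $P+Q$. By Cauchy interlacing, the corresponding values $g'_j$ on $H$ satisfy $g'_j\ge g_{j+c}$. Their sum is the logarithm in (2), and the first $c$ terms of $\Psi$ are each at most $\ell$.

Now let $F_t=F(z_1,\dots,z_t)$ and $D_t=\dim F_t$, with $D_0=0$. For $s\le t$, truncation to the first $s$ coordinates maps $F_t$ into $F_s$. For $f\in F_s$, let $\vartheta_{i,s}(f)$ be the minimum-norm solution $\vartheta$ of

$$\langle\phi_i(z_r),\vartheta\rangle=f_r\qquad(r\le s).$$

It is linear in $f$. Define

$$W_s(f)=\sum_i\|\vartheta_{i,s}(f)\|^2+\sum_{r\le s}f_r^2,\qquad A_I(f)=\sum_{r\in I}f_r^2,$$

with $\vartheta_{i,0}=0$ and $W_0=0$. We extend $\vartheta_{i,s}$ and $W_s$ to $F_t$ by truncation. Adding equations cannot decrease a minimum norm, so

$$W_m\ge W_s+A_{(s,m]}\qquad(s\le m).\tag{3}$$

For an integer interval $I=(s,t]$, the form $W_s+A_I$ is positive definite on $F_t$. We write $\Psi(I)=\Psi(W_s,A_I)$ and $k(I)=k(W_s,A_I)$, both computed on $F_t$.

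### C.3 Rapid Growth Yields Jointly Independent Items

**Lemma 5.** For any family of disjoint intervals, $\sum_Ik(I)\le\nu$.

*Proof.* Fix $I=(s,t]$ and $k=k(I)\ge1$. We find $B\subseteq I$ of size $k$ such that, for every $i$, the vectors $(\phi_i(z_b))_{b\in B}$ are linearly independent modulo $\operatorname{span}\{\phi_i(z_r):r\le s\}$. The union of such sets over disjoint intervals is jointly independent, which proves the lemma.

Let $T\subseteq F_t$ be the span of the $k$ basis vectors with $g_j>\ell$. Every nonzero $f\in T$ satisfies

$$A_I(f)>n^3L^2\,W_s(f).$$

In particular, restriction to $I$ is injective on $T$. Write a basis of the image as the columns of an $|I|\times k$ matrix. Let $B$ index $k$ rows whose determinant has the largest absolute value.

By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. So for $f\in T$ and $r\in I$ we have $|f_r|\le\|f_B\|_1$, and hence $A_I(f)\le n^2\|f_B\|^2$. Therefore

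$$\|f_B\|^2>nL^2\,W_s(f)\qquad\text{for all nonzero }f\in T.\tag{4}$$

The set $B$ does not depend on the representation. Fix $i$, and put $w(f)=\vartheta_{i,t}(f)-\vartheta_{i,s}(f)$. This vector is orthogonal to $\phi_i(z_r)$ for all $r\le s$. Consider the linear map $\Lambda:T\to\mathbb R^B$ given by

$$\Lambda f=\big(\langle\phi_i(z_b),w(f)\rangle\big)_{b\in B}=f_B-\big(\langle\phi_i(z_b),\vartheta_{i,s}(f)\rangle\big)_{b\in B}.$$

The subtracted vector has squared norm at most $nL^2W_s(f)$. By (4), $\Lambda$ is injective, and hence onto.

Thus, for each $b\in B$, some $w(f)$ has inner product $1$ with $\phi_i(z_b)$ and is orthogonal to $\phi_i(z_r)$ for all $r\in[s]\cup(B\setminus\{b\})$. This is the required independence. ∎

The form $W_{t-1}$ vanishes on the kernel of the truncation $F_t\to F_{t-1}$. Hence $D_t-D_{t-1}\le k(\{t\})$. By Lemma 5, the total increase of the sequence $(D_t)$ is at most $\nu$. Since $D_0=0\le D_n$, so is its total decrease:

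$$\sum_{t\le n}\max\{D_{t-1}-D_t,0\}\le\nu.\tag{5}$$

### C.4 Splitting an Interval

**Lemma 6.** Let $s<m<t$, and put $I=(s,t]$, $I^-=(s,m]$ and $I^+=(m,t]$. Then

$$\Psi(I^-)+\Psi(I^+)\le\Psi(I)+\ell\,\big(k(I)+D_m-D_t\big).$$

*Proof.* Let $k=k(I)$. Let $H\subseteq F_t$ be the span of the basis vectors of $(W_s,A_I)$ with $g_j\le\ell$. It has codimension $k$, the form $W_s$ is positive definite on it, and

$$\Psi(I)=k\ell+\ln\frac{\det_H(W_s+A_I)}{\det_HW_s}.\tag{6}$$

Because $W_s$ is positive definite on $H$, truncation embeds $H$ in $F_m$. The image has codimension $D_m-D_t+k$. By (2),

$$\Psi(I^-)\le(D_m-D_t+k)\ell+\ln\frac{\det_H(W_s+A_{I^-})}{\det_HW_s}.$$

By (3), $W_m$ is also positive definite on $H$. The ratio $\det(P+Q)/\det P$ is nonincreasing in $P$ for positive definite $P$ and positive semidefinite $Q$. So (2) and (3) give

$$\Psi(I^+)\le k\ell+\ln\frac{\det_H(W_m+A_{I^+})}{\det_HW_m}\le k\ell+\ln\frac{\det_H(W_s+A_I)}{\det_H(W_s+A_{I^-})}.$$

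Add the last two displays and use (6). ∎

### C.5 The Bound in Terms of $\nu$

Split $(0,n]$ recursively into nearly equal halves until only singletons remain. There are $\lceil\log_2n\rceil$ levels of splitting.

The intervals split at one level are disjoint. By Lemma 5, their values $k(I)$ sum to at most $\nu$. By (5), so do their values $D_m-D_t$. At the root, Lemma 1 gives $\Psi((0,n])\le\ell D_n\le\ell\nu$. Summing Lemma 6 over all splits yields

$$\sum_{t\le n}\Psi(\{t\})\le\ell\nu\,(1+2\lceil\log_2n\rceil).$$

It remains to compare $\Psi(\{t\})$ with $\ln(1+v_t)$, and we may assume $v_t>0$. The vector $f=(\langle\psi_r,\theta^{(t)}\rangle)_{r\le t}$ lies in $F_t$. It satisfies $W_{t-1}(f)\le1$ and $f_t^2=v_t$. So the largest value $g_1$ for the interval $\{t\}$ is at least $\ln(1+v_t)$. Since $\ln(1+v_t)\le\ell$, we get $\ln(1+v_t)\le\Psi(\{t\})$. This completes the proof of Lemma 2. ∎

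## D Regret with Adaptive Contexts

In Algorithm 1,

$$v_t=\max\{\langle\psi_t,\theta\rangle^2:\theta\in E_t,\ \|\theta\|_{V_t}\le1\}.$$

Applying Lemma 2 to the maximizers gives $\Gamma_n\le G_n$, whichever actions are played.

### D.1 Proof of Theorem 3

The subspaces $E_t$ may depend on past noise, so we apply the method of mixtures one round at a time. Put $\xi_t=\sum_{s\le t}\psi_s\eta_s$ and $\Sigma_t^+=U_t(U_t^{\mathsf T}V_{t+1}U_t)^{-1}U_t^{\mathsf T}$. Let $\mathbb E_t$ denote expectation given the past, $x_t$ and $a_t$. For every $\theta$, subgaussianity gives

$$\mathbb E_t\exp\big(\langle\theta,\xi_t\rangle-\tfrac12\|\theta\|_{V_{t+1}}^2\big)\le\exp\big(\langle\theta,\xi_{t-1}\rangle-\tfrac12\|\theta\|_{V_t}^2\big).$$

Integrate over $\theta\in E_t$. Since $\det(U_t^{\mathsf T}V_{t+1}U_t)=(1+v_t)\det(U_t^{\mathsf T}V_tU_t)$, the Gaussian integrals give

$$\mathbb E_t\exp\big(\tfrac12\|\xi_t\|_{\Sigma_t^+}^2\big)\le\sqrt{1+v_t}\,\exp\big(\tfrac12\|\xi_{t-1}\|_{\Sigma_t}^2\big).$$

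For any vector $\xi$, we have $\|\xi\|_{\Sigma_t}^2=\max_{\theta\in E_t}\{2\langle\theta,\xi\rangle-\|\theta\|_{V_t}^2\}$. Since $E_t\subseteq E_{t-1}$, this implies $\Sigma_t\preceq\Sigma_{t-1}^+$ for $t\ge2$. Hence $\exp(\frac12\|\xi_t\|_{\Sigma_t^+}^2-\frac12\Gamma_t)$ is a nonnegative supermartingale with initial value $1$. By Ville's inequality, with probability at least $1-\delta$,

$$\|\xi_{t-1}\|_{\Sigma_t}^2\le\Gamma_{t-1}+2\ln(1/\delta)\qquad\text{for all }t.$$

Work on this event. Since $\theta^\star\in E_t$, we have $\Sigma_tV_t\theta^\star=\theta^\star$. It follows that $\hat\theta_t-\theta^\star=\Sigma_t(\xi_{t-1}-\theta^\star)$. Using $\Sigma_t\preceq I$, $\|\theta^\star\|\le1$ and Cauchy–Schwarz, every item $z$ of $x_t$ satisfies

$$|\langle\psi(z),\hat\theta_t\rangle-\mu(z)|\le\beta_t\|\psi(z)\|_{\Sigma_t}.$$

Optimism now gives $r_t\le2\beta_t\sqrt{v_t}$, and also $r_t\le2\le2\beta_t$. Since $\min\{1,v\}\le2\ln(1+v)$ and $\beta_t\le\bar\beta$ for $t\le n$,

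$$\sum_{t\le n}r_t^2\le8\bar\beta^2G_n .$$

The first bound follows from Cauchy–Schwarz. The second follows from $r_t\le r_t^2/\Delta$. ∎

### D.2 Proof of Corollary 1

Let $J_t(\theta)=\|\theta\|^2+\sum_{s\le t}(\langle\psi_s,\theta\rangle-y_s)^2$ and $\hat y_t=\langle\psi_t,\hat\theta_t\rangle$. The vector $\hat\theta_t$ minimizes $J_{t-1}$ on $E_t$. Completing the square gives

$$\min_{E_t}J_t=\min_{E_t}J_{t-1}+\frac{(y_t-\hat y_t)^2}{1+v_t}.$$

The spaces $E_t$ decrease and contain $\theta^\star$. Therefore

$$\sum_{t\le n}\frac{(y_t-\hat y_t)^2}{1+v_t}\le J_n(\theta^\star)\le1+\sum_{t\le n}\eta_t^2 .$$

Let $\bar y_t$ be $\hat y_t$ clipped to $[-1,1]$. Then

$$(y_t-\bar y_t)^2\le\frac{(y_t-\hat y_t)^2}{1+v_t}+\frac{4v_t}{1+v_t}.$$

Use $v/(1+v)\le\ln(1+v)$, sum over $t$, and take expectations. This gives $\mathbb E\sum_{t\le n}(\bar y_t-\mu(z_t))^2\le1+4G$.

Choose actions by the inverse gap weights of App. B.2 with a fixed parameter $\gamma$, applied to the clipped predictions $\bar y(a)$ for the current context. By Lemma 3 of Foster and Rakhlin (2020), these weights satisfy

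$$\sum_ap(a)\Delta(a)\le\frac{2K}\gamma+\frac\gamma4\sum_ap(a)\big(\bar y(a)-\mu(x(a))\big)^2 .$$

Hence $\mathbb ER_n\le2Kn/\gamma+\gamma(1+4G)/4$. Taking $\gamma=\sqrt{8Kn/(1+4G)}$ proves the claim. ∎
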